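# Estimating the Gibbs Partition Function of Quantum Heisenberg Models in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a classical Markov chain Monte Carlo algorithm for the partition function of the spin-½ XXZ model with anisotropy in $[-1,1]$ and site-dependent longitudinal fields. This family contains the Heisenberg and XY ferromagnets on all graphs, and the Heisenberg antiferromagnet on all bipartite graphs. On a bounded-degree graph with $n$ vertices, at any inverse temperature $\beta$, the algorithm reaches relative error $\varepsilon$ in time $\tilde O(n^2(1+\beta)^2/\varepsilon^2)$. It assumes no mixing time bound. The proof has three parts: (1) the error and the random cost of one annealing trace are controlled by trace variances; (2) a worm process with a single moving defect satisfies a dimension-free Poincaré inequality; and (3) this process can be replaced by one whose cost is only polylogarithmic in the Trotter number. The first two parts also count Eulerian orientations, and evaluate the six-vertex model throughout its disordered regime, in time $\tilde O(m^2/\varepsilon^2)$ on graphs with $m$ edges.

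## 1 Introduction

The Gibbs partition function (GPF) determines the free energy of a system in thermal equilibrium. It is usually estimated by Markov chain Monte Carlo (MCMC). A rigorous estimate needs a proof that the chains converge, and the available proofs often demand vastly more steps than practitioners use.

Haddadan, Zhuang, Cousins and Upfal [1] addressed this discrepancy by averaging over whole traces of a chain. At high precision, their cost is governed by a *trace variance* rather than by the known mixing bound. That bound is still required, and it is multiplied by a relative range that can be large. Obtaining a fast algorithm for a concrete model therefore requires bounding the trace variances and dispensing with the other term.

The discrepancy is especially wide in quantum Monte Carlo. Worm algorithms [2] routinely simulate large Heisenberg magnets, while the guarantee of Bravyi and Gosset [3] for the simpler XY model has degree 115 in $n$. In this work we prove a nearly quadratic bound for both models, at all temperatures.

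### 1.1 Preliminaries and Prior Work

Let $G$ be a simple graph with $n$ vertices, edge set $E$, and maximum degree $d\ge1$. Put a qubit on each vertex, with Pauli operators $\mathsf X_i,\mathsf Y_i,\mathsf Z_i$, and let
$$\mathsf H=-\sum_{ij\in E}J_{ij}\,(\mathsf X_i\mathsf X_j+\mathsf Y_i\mathsf Y_j+\Delta_{ij}\mathsf Z_i\mathsf Z_j)-\sum_i b_i\mathsf Z_i,\tag{1}$$
where $J_{ij}\in[0,1]$ and $\Delta_{ij},b_i\in[-1,1]$. The GPF is $Z(\beta)=\operatorname{Tr}e^{-\beta\mathsf H}$.

The choice $\Delta\equiv1$ is the Heisenberg ferromagnet, and $\Delta\equiv0$ is the XY model. On a bipartite graph, conjugating by the product of the $\mathsf Z_i$ on one side turns $\Delta\equiv-1$ into the Heisenberg antiferromagnet.

**Problem 1.** Given $\mathsf H$, $\beta>0$ and $\varepsilon,\delta\in(0,\frac12]$, compute $\hat Z$ such that $|\hat Z/Z(\beta)-1|\le\varepsilon$ with probability at least $1-\delta$.

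Arithmetic operations, elementary functions and uniform random draws have unit cost. The notation $\tilde O$ hides logarithmic factors.

**Cooling schedules and traces.** Huber [4] and Kolmogorov [5] reduce counting to independent samples along a cooling schedule. Annealed importance sampling [6] instead follows one trace. Its error has been bounded through a transport action for diffusions [7], and a discrete action controls the sampling error of simulated annealing [8]. Patel, Campbell and Bouchard-Côté [9] prove a central limit theorem for a single trace under geometric mixing. Theorem 2.2 is a finite-length bound of this kind that also handles moves of random cost.

**Quantum Monte Carlo.** For $\Delta\equiv0$, the algorithm of [3] takes time $\tilde O(n^{115}(1+\beta^{46})\varepsilon^{-25})$. Rayudu and Takahashi [10] give a better polynomial mixing bound for XY models. For Heisenberg models, polymer methods apply at high temperature [11], and a loop algorithm mixes rapidly on star-like bipartite graphs [12]. Time $O(n^2/\varepsilon^2)$ was recently reached for quantum spin systems at high temperature [13]. We use the loop representation of Tóth, Aizenman–Nachtergaele and Ueltschi [14].

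**Vertex models and spectral gaps.** Cai, Liu and Lu [15] approximate the six-vertex model when the *squares* of its three weights satisfy the triangle inequalities. They prove hardness when positive weights violate the triangle inequalities themselves. Eulerian orientations reduce to an $m\times m$ permanent [16], for which Chen, Guo, Vigoda and Yang [17] take time $\tilde O(m^3/\varepsilon^2)$.

The sampler in [17] is the closest ancestor of our method. It softens the matching constraint, moves colliding particles faster, anneals the penalty, and proves a unit spectral gap by a Bochner identity (see also [18]). We adopt this design. Extending it to several particles per vertex uses the one-positive-eigenvalue condition familiar from [19].

### 1.2 Main Contributions

- We solve Problem 1 in time $\tilde O(d\,n^2(1+d\beta)^2/\varepsilon^2)$ (Theorem 2.11). The result claimed is this running time, rather than polynomial solvability alone.
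- We analyze an annealing trace with no range term and no mixing hypothesis (Theorem 2.2).
- We show that a remainder term in the Bochner inequality yields a Poincaré inequality for a worm with one head (Corollary 2.6).
- We remove the polynomial overhead of discretizing imaginary time (Lemmas 2.9 and 2.10).
- We obtain nearly quadratic algorithms for Eulerian orientations and the six-vertex model (Theorem 2.7).

## 2 Algorithms

We first describe the estimator, then the Markov chains, and finally the quantum algorithm. All proofs are in the Appendix.

### 2.1 Trace variance and TraceAnneal

**Definition 2.1.** Let $\pi$ be a positive distribution on a finite set $\Omega$. A *move* for $\pi$ is a randomized procedure that maps a state to a new state and incurs a nonnegative cost. We require that, for every $\zeta\ge0$, the matrix
$$P^\zeta(\omega,\omega')=\mathbb E_\omega\big[e^{-\zeta\,\mathrm{cost}};\ \text{the output is }\omega'\big]$$
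be self-adjoint and positive semidefinite on $L^2(\pi)$. For a function $g$, put
$$v(g)=\sup_f\frac{\operatorname{Cov}_\pi(f,g)^2}{\langle f,(I-P^0)f\rangle_\pi}\qquad(0/0=0).$$

The quantity $v(g)$ is the sum of the stationary autocovariances of $g$. Within a factor of two it equals $\lim_t t\cdot\mathrm{trv}^{(t)}(g)$, where $\mathrm{trv}^{(t)}$ is the variance of an average over a trace of length $t$, as in [1].

Let $w_0,\dots,w_N$ be positive weights on $\Omega$, with sums $Z_k$ and distributions $\pi_k=w_k/Z_k$. Put $Q=Z_N/Z_0$.

> **Algorithm 1 (TraceAnneal).** Draw $\omega_0\sim\pi_0$. For $k=1,\dots,N$, obtain $\omega_k$ from $\omega_{k-1}$ by one move for $\pi_k$. Return $\hat Q=\prod_{k=1}^N w_k(\omega_{k-1})/w_{k-1}(\omega_{k-1})$.

Let $v_k=v(\sqrt{\pi_{k-1}/\pi_k})$, computed for the $k$th move. Up to scaling, this function is one of the paired product estimators of [4, 1]. Let $\bar c_k$ be the mean cost of the $k$th move when started from $\pi_k$. Put $V=\sum_kv_k$ and $\bar c=\sum_k\bar c_k$.

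**Theorem 2.2 (Correctness and efficiency of TraceAnneal).** For $0<\varepsilon\le1$ and $t>0$,
$$\mathbb P(|\hat Q/Q-1|>\varepsilon)\le36V/\varepsilon^2,\qquad \mathbb P(\text{total cost}\ge t)\le10(V+\bar c/t).$$

**Lemma 2.3.** Consider weights $w(\omega)x^{K(\omega)}$ with $K\ge0$. Suppose the parameter passes between $x_0/2$ and $x_0$, in either direction, in $M$ geometrically equal steps. If each move has spectral gap at least $\frac12$, these steps contribute at most $\mathbb E_{x_0}[K]/M$ to $V$.

### 2.2 Vertex models with defects

A *vertex model* has a finite set of *ports*. The ports are partitioned into *gates*, and also into pairs called *links*. A gate $g$ has finitely many *local states*. Each local state has a positive weight and *occupies* exactly $k_g\ge1$ ports of $g$. Different local states may occupy the same ports.

A *configuration* $\omega\in\Omega$ selects a local state at every gate, and $p(\omega)$ is the product of their weights. A link is a *source*, *normal*, or a *sink* when it has two, one or no occupied ports. Let $H(\omega)$ be the number of sources. For $0<\lambda\le1$, set
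$$\pi(\omega)\propto p(\omega)\lambda^{H(\omega)}.$$

**Definition 2.4.** A gate $g$ is *Lorentzian* if both of the following hold.

1. Any two local states are joined by a sequence of local states in which consecutive ones share at least $k_g-1$ occupied ports.
2. For every set $z$ of $k_g-2$ ports of $g$, the following matrix $\Gamma$, indexed by the other ports of $g$, has at most one positive eigenvalue. Its diagonal is zero, and $\Gamma_{aa'}$ is the total weight of the local states occupying $z\cup\{a,a'\}$.

For an occupied port $a$, the *hub* $\omega-a$ is obtained by vacating $a$ and forgetting the local state of its gate, except for the other occupied ports. A *completion* of a hub $y$ is a pair $(\omega,a)$ with $\omega-a=y$.

For $u:\Omega\to\mathbb R$, let $\bar u(y)$ be the $p$-weighted average of $u$ over the completions of $y$. Put $r_a=1/\lambda$ if $a$ lies in a source, and $r_a=1$ otherwise. Define
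$$\nabla_au(\omega)=u(\omega)-\bar u(\omega-a),\qquad\mathcal Lu=\sum_{a\text{ occupied}}r_a\nabla_au.$$
The process generated by $-\mathcal L$ vacates $a$ at rate $r_a$ and then picks a $p$-weighted completion.

**Theorem 2.5.** If all gates are Lorentzian, then $\mathcal L$ is self-adjoint on $L^2(\pi)$, and
$$\mathbb E_\pi(\mathcal Lu)^2\ \ge\ \mathbb E_\pi\sum_ar_a(\nabla_au)^2+\frac{1-\lambda}{\lambda^2}\,\mathbb E_\pi\!\!\sum_{\text{sources }\{a,a'\}}\!\!(\nabla_au+\nabla_{a'}u)^2.\tag{2}$$
Its spectral gap is at least $1$.

The last term of (2) allows us to move one source at a time. A *head* is a pair $(\omega,e)$, where $e$ is a source of $\omega$. The *worm network* has the configurations, heads and hubs as its nodes. It has two kinds of edges.

- Each completion $(\omega,a)$ is an edge of conductance $\pi(\omega)r_a$. Let $e$ be the link of $a$. The edge joins the hub $\omega-a$ to the head $(\omega,e)$ if $e$ is a source, and to $\omega$ otherwise.
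- A *closing edge* of conductance $\pi(\omega)$ joins each head $(\omega,e)$ to $\omega$.

For a function $F$ on the nodes, let $\mathcal D(F)$ be the sum over edges of conductance times the squared difference of $F$.

**Corollary 2.6.** If all gates are Lorentzian and $\lambda<1$, then $(1-\lambda)\operatorname{Var}_\pi(F|_\Omega)\le\mathcal D(F)$.

Theorem 2.5 already suffices for two classical problems. The *six-vertex model* on a 4-regular graph is a weighted sum over Eulerian orientations. At each vertex, the six possible sets of incoming edges form three complementary pairs, which receive weights $x_1,x_2,x_3\ge0$, not all zero.

**Theorem 2.7.** On graphs with $m$ edges, the following can be estimated within relative error $\varepsilon$, with probability $1-\delta$, in time $O(m^2\varepsilon^{-2}\log^2(m/\varepsilon)\log(1/\delta))$:

1. the number of Eulerian orientations, when all degrees are even;
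2. the six-vertex partition function, when each $x_i$ is at most the sum of the other two.

### 2.3 The quantum algorithm: JumpWorm and HeisenbergGibbs

**Notation and parameters.** Set
$$\tau=\lceil2+128d\beta\rceil,\quad W=n\tau,\quad R_0=\lceil10^3W^2/\varepsilon\rceil,\quad R=\tau R_0,\quad\kappa=2dR_0,\quad L=\lceil\log_24\kappa\rceil.$$
Thus $L=O(\log(W/\varepsilon))$. There are two annealing parameters $\theta,h\in[0,1]$, and we put $\mu=h/\kappa$ and $\lambda=\mu^2$.

**The circuit.** Let $\mathsf S$ be the swap of two qubits, and let $\mathsf P=(|01\rangle+|10\rangle)(\langle01|+\langle10|)$. Then
$$\mathsf{XX}+\mathsf{YY}+\Delta\mathsf{ZZ}=(1+\Delta)\mathsf S+(1-\Delta)\mathsf P-I.$$
Color $E$ properly with $2d-1$ colors. A *period* has one layer for each color and one layer for the fields. The gates for an edge and for a field are, respectively,
$$I+\tfrac{\theta\beta J_{ij}}R\big[(1+\Delta_{ij})\mathsf S+(1-\Delta_{ij})\mathsf P\big],\qquad I+\tfrac{\theta\beta}R\big(|b_i|+b_i\mathsf Z_i\big).$$
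Idle qubits receive identity gates. After each layer, every wire carries a link with operator $I+\mu\mathsf X$. Let $Z_{\theta,h}$ be the trace of the product of $R$ periods.

Expand this trace in the $\mathsf Z$ basis. Each gate has a lower and an upper port on each of its wires. Call a lower port occupied when its spin is up, and an upper port occupied when its spin is down.

A local state consists of one term of the gate ($I$, $\mathsf S$, $\mathsf P$, or the field's projector) and spins for which that term has entry $1$. Its weight is the term's coefficient, and terms with coefficient zero are omitted. A term other than $I$ is a *mark*. Its weight is at most $2\beta/R\le1/(32\kappa)$.

Exactly half of each gate's ports are occupied, so sources and sinks are equally numerous. A link is normal exactly when its two spins agree. Hence $Z_{\theta,h}=\sum_\omega p(\omega)\lambda^{H(\omega)}$.

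The links after every $\kappa$th layer are *checkpoints*. A *cell* is the part of a wire from one checkpoint to the next, inclusive. There are $W$ cells, $W$ checkpoints, $W\kappa$ links, and at most $W\kappa$ gates. An *obstacle* is a marked gate, a source or a sink.

**Lemma 2.8.** Let $E_0=\sum J_{ij}+\sum|b_i|$.

1. All gates are Lorentzian.
2. The ratio $Z_{1,0}/(e^{\beta E_0}Z(\beta))$ lies in $1\pm\varepsilon/100$.
3. Under $\pi$, any $j$ given gates and $j'$ given links are all obstacles with probability at most $(2\theta/\kappa)^j(2h/\kappa)^{j'}$.

**Segments.** A random walk on the worm network would need about $\kappa^2$ steps to cross a cell. We construct a walk that makes long jumps instead. From now on $\theta,h>0$.

The *terminals* are the configurations and the heads at checkpoints. At every other node, pair two of its edges. At a head, pair its two non-closing edges. At a hub, pair its two completions in which the vacated gate is unmarked; these use the two ports of that gate on one wire. Paired edges have equal conductance.

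Following the pairs partitions the edges into paths, called *segments*. A closing edge is a segment by itself. Any other segment runs monotonically through consecutive ports of one cell, until it meets a mark, a sink or a checkpoint. A segment $\sigma$ therefore has constant conductance $c_\sigma$ and length $\ell_\sigma\le2\kappa$. Every non-terminal node is interior to exactly one segment.

The *descent* from a node repeats the following until it reaches a terminal. It jumps to an end of the segment $\sigma$ to which the current node is interior, choosing an end at distance $j$ with probability $1-j/\ell_\sigma$. Each jump either reaches a terminal or erases a mark, so the descent stops. Let $q(y,s)$ be the probability that the descent from $y$ stops at $s$. Summing over oriented segments, with start $\sigma^-$ and end $\sigma^+$, define the symmetric conductances
$$C(s,s')=\sum_\sigma\frac{c_\sigma}{\ell_\sigma}\,q(\sigma^-,s)\,q(\sigma^+,s').\tag{3}$$

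**Lemma 2.9 (Implementation).** There are a positive function $D$ on terminals and a walk that steps from $s$ to $s'\ne s$ with probability $C(s,s')/D(s)$, such that:

1. $\sum_sD(s)=O(dWL^2/h)$;
2. $D(\omega)/\pi(\omega)$ is available whenever the walk is at a configuration $\omega$;
3. starting from a stored configuration without marks, $t$ steps take expected time $O(tL)$, even if $\theta$ and $h$ change between steps.

> **Algorithm 2 (JumpWorm).** Run the walk of Lemma 2.9 with a clock. Before each step from a configuration $\omega$, advance the clock by an exponential variable of rate $D(\omega)/\pi(\omega)$. Steps from heads take no clock time. Return the configuration held at clock time $1$. The cost is the number of steps.

**Lemma 2.10.** JumpWorm is a move for $\pi$, with spectral gap at least $\frac12$ and stationary mean cost $\sum_sD(s)$.

> **Algorithm 3 (HeisenbergGibbs).** Let $j=\lceil\log_2(10^3W/\varepsilon)\rceil$ and $M=\lceil4\cdot10^4jW/\varepsilon^2\rceil$.
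>
> 1. Draw $\omega_0$ from the model with $\theta=0$, $h=1$.
> 2. Run TraceAnneal from $\omega_0$ with JumpWorm moves. First keep $h=1$ and raise $\theta$ from $2^{-j}$ to $1$, using $M$ steps per doubling. Then keep $\theta=1$ and lower $h$ from $1$ to $2^{-j}$, using $\lceil hM\rceil$ steps between $h$ and $h/2$.
> 3. Return $e^{-\beta E_0}Z_{0,1}\hat Q$.

**Theorem 2.11 (Main theorem).** For every Hamiltonian (1), the median of $O(\log(1/\delta))$ time-limited runs of HeisenbergGibbs solves Problem 1 in time
$$O\!\left(\frac{d\,W^2}{\varepsilon^2}\,\log^5\frac W\varepsilon\,\log\frac1\delta\right),\qquad W=O(n(1+d\beta)).$$

The table compares the bounds. In the quantum rows, $d$ and $\beta$ are fixed.

| Problem | Earlier work | This paper |
|---|---|---|
| Heisenberg ferromagnet, bipartite antiferromagnet | high temperature [11, 13]; special graphs [12] | $\tilde O(n^2/\varepsilon^2)$ |
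| XY model | higher-degree polynomials [3, 10] | $\tilde O(n^2/\varepsilon^2)$ |
| Eulerian orientations | $\tilde O(m^3/\varepsilon^2)$ [16, 17] | $\tilde O(m^2/\varepsilon^2)$ |
| Disordered six-vertex model | polynomial in a subregion [15] | $\tilde O(m^2/\varepsilon^2)$ |

## 3 Conclusions: advantages and limitations

On bounded-degree graphs, the GPF of these Heisenberg models can be estimated in time nearly quadratic in the space-time volume $n(1+\beta)$. The bound holds through phase transitions and with disordered couplings and fields.

The exponent two is tied to the Monte Carlo rate. A constant-factor algorithm running in time $n^{2-\gamma}$, applied to $O(1/\varepsilon)$ disjoint copies of a system, would reach error $\varepsilon$ in time $O((n/\varepsilon)^{2-\gamma})$. This is a barrier for ordinary averaging, not a lower bound. It has been crossed for some classical models [20].

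**Limitations.** The proof uses conservation of magnetization, so it does not cover the transverse-field Ising model or general XYZ couplings. The leading factor $d$ comes from sampling short segments and may be removable. The constants are large, and no experiments are reported.

## A Appendix

### A.1 Missing proofs: TraceAnneal

**Proof of Theorem 2.2.** Assume $V<\infty$ and fix $\zeta\ge0$. We use the Euclidean inner product. Put $\psi_k=\sqrt{\pi_k}$ and
$$K_k(\omega,\omega')=\psi_k(\omega)P_k^\zeta(\omega,\omega')/\psi_k(\omega').$$
This matrix is symmetric, has nonnegative entries, and satisfies $0\preceq K_k\preceq I$.

Define $u_0=\psi_0$, $u_k=K_ku_{k-1}\ge0$, and $A_k=\langle u_k,\psi_k\rangle$. Let $Y=(\hat Q/Q)^{1/2}$. Expanding the matrix product gives $A_N=\mathbb E[Ye^{-\zeta\,\mathrm{cost}}]$. Since each move preserves its distribution, $\mathbb EY^2=1$.

Put $\eta=1-A_N$ and $e_k=\langle u_{k-1},(I-K_k)u_{k-1}\rangle$. As $K_k^2\preceq K_k$, we have $e_k\le\|u_{k-1}\|^2-\|u_k\|^2$. Therefore
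$$\sum_ke_k\le1-\|u_N\|^2\le1-A_N^2\le2\eta.$$

Write $u=u_{k-1}$ and $\rho_k=\langle\psi_{k-1},\psi_k\rangle\le1$. Then
$$A_{k-1}-A_k=\langle u,\psi_{k-1}-\rho_k\psi_k\rangle+(\rho_k-1)\langle u,\psi_k\rangle+\langle u,(I-K_k)\psi_k\rangle.$$

- The first term is $\operatorname{Cov}_{\pi_k}(u/\psi_k,\psi_{k-1}/\psi_k)$. Since $u\ge0$ and $P_k^\zeta\le P_k^0$ entrywise, the Dirichlet form of $u/\psi_k$ under $P_k^0$ is at most $e_k$. So this term is at most $\sqrt{v_ke_k}$.
- The second term is nonpositive.
- The third term is at most $\sqrt{e_k\zeta\bar c_k}$. This follows from Cauchy–Schwarz for $I-K_k$ and from $\langle\psi_k,(I-K_k)\psi_k\rangle=\mathbb E_{\pi_k}[1-e^{-\zeta\,\mathrm{cost}}]\le\zeta\bar c_k$.

Summing gives $\eta\le\sqrt{2\eta}\,(\sqrt V+\sqrt{\zeta\bar c})$, that is,
$$\eta\le2(\sqrt V+\sqrt{\zeta\bar c})^2.$$

For $\zeta=0$ we get $\mathbb E(Y-1)^2=2\eta\le4V$. Since $|Y-1|\le\varepsilon/3$ implies $|Y^2-1|\le\varepsilon$, Markov's inequality gives the first claim.

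For $\zeta=1/t$, Cauchy–Schwarz gives $\mathbb Ee^{-2\,\mathrm{cost}/t}\ge A_N^2\ge1-2\eta$. Hence
$$(1-e^{-2})\,\mathbb P(\mathrm{cost}\ge t)\le2\eta\le8(V+\bar c/t),$$
which gives the second claim. ∎

**Proof of Lemma 2.3.** This is the convexity argument of [4]. Let $z(s)$ be the log partition function at $x=e^s$. It is convex, with $z'=\mathbb E K\ge0$. For a step between $s$ and $s+\nu$, where $\nu=(\ln2)/M$, the gap gives
$$v_k\le2(1-\rho_k^2)\le-4\ln\rho_k=2\big[z(s)+z(s+\nu)-2z(s+\tfrac\nu2)\big]\le\nu\,[z'(s+\nu)-z'(s)].$$
The sum telescopes to at most $\nu z'(\ln x_0)$. ∎

### A.2 Missing proofs: vertex models

**Proof of Theorem 2.5.** The product $\pi(\omega)r_a$ is proportional to $p(\omega)\lambda^{H(\omega-a)}$. So for every hub $y$,
$$\sum_{(\omega,a):\,\omega-a=y}\pi(\omega)r_a\nabla_au(\omega)=0.\tag{4}$$
It follows that $\langle f,\mathcal Lu\rangle_\pi=\mathbb E_\pi\sum_ar_a\nabla_af\,\nabla_au$. Thus $\mathcal L$ is self-adjoint and positive semidefinite. By the first condition of Definition 2.4, its kernel consists of the constants.

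For distinct occupied ports, define $\omega-a-a'$ by vacating both and forgetting the affected local states as before. Put $r_{aa'}=\lambda^{H(\omega-a-a')-H(\omega)}$. We claim that
$$\mathbb E_\pi\sum_{a\ne a'}r_{aa'}\nabla_au\,\nabla_{a'}u\ge0.\tag{5}$$
Group the ordered triples $(\omega,a,a')$ by the value of $\omega-a-a'$. Within a group, $\pi(\omega)r_{aa'}$ is proportional to $p(\omega)$. Let $\mathbb E$ denote the corresponding average over one group.

*Two different gates.* Condition on which gate contains $a$. The two local states are then independent, and $\nabla_a,\nabla_{a'}$ are commuting orthogonal projections. Hence $\mathbb E[\nabla_au\,\nabla_{a'}u]\ge0$.

*One gate.* Subtract a constant so that $\mathbb Eu=0$, and put $\phi(a)=\mathbb E[u\mid a]$. Then $\nabla_{a'}u=u-\phi(a)$ and $\nabla_au=u-\phi(a')$. Using $\mathbb E[u\phi(a)]=\mathbb E\phi(a)^2$ and symmetry,
$$\mathbb E[\nabla_au\,\nabla_{a'}u]=\mathbb E\big(u-\phi(a)-\phi(a')\big)^2-\mathbb E[\phi(a)\phi(a')].$$
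The law of $(a,a')$ is proportional to $\Gamma$. We have $\mathbf 1^{\top}\Gamma\mathbf 1>0$ and $\mathbf 1^{\top}\Gamma\phi=0$. Since $\Gamma$ has at most one positive eigenvalue, $\phi^{\top}\Gamma\phi\le0$. This proves (5).

Now $r_{aa'}=r_ar_{a'}$ unless $\{a,a'\}$ is a source, in which case $r_{aa'}=1/\lambda$. Expand $\mathbb E_\pi(\mathcal Lu)^2$ and subtract the left side of (5). Each normal link leaves $(\nabla_au)^2$. Each source leaves
$$\lambda^{-1}\big[(\nabla_au)^2+(\nabla_{a'}u)^2\big]+(\lambda^{-2}-\lambda^{-1})(\nabla_au+\nabla_{a'}u)^2.$$
This proves (2). In particular $\mathcal L^2\succeq\mathcal L$, so every nonzero eigenvalue is at least $1$. ∎

**Proof of Corollary 2.6.** Solve $\mathcal Lu=F|_\Omega-\mathbb E_\pi F$. By (4),
$$\operatorname{Var}_\pi F=\mathbb E_\pi\sum_ar_a\nabla_au\,\big[F(\omega)-F(\omega-a)\big].$$
When $a$ lies in a source $e=\{a,a'\}$, split the bracket as
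$$[F(\omega)-F(\omega,e)]+[F(\omega,e)-F(\omega-a)].$$
The result is a sum over the edges of the worm network. The closing edge has coefficient $\pi(\omega)\lambda^{-1}(\nabla_au+\nabla_{a'}u)$. Cauchy–Schwarz and (2) give
$$(\operatorname{Var}_\pi F)^2\le\mathcal D(F)\;\mathbb E_\pi\Big[\sum_ar_a(\nabla_au)^2+\lambda^{-2}\!\sum_{\text{sources}}(\nabla_au+\nabla_{a'}u)^2\Big]\le\frac{\mathcal D(F)\operatorname{Var}_\pi F}{1-\lambda}.\qquad∎$$

**Proof of Theorem 2.7.** Take the non-isolated vertices as gates, the edges as links, and the incoming half-edges as occupied ports. The desired quantity is the total weight of the configurations with $H=0$. Put $\lambda=\mu^2$.

Say that a set of ports *fits* a pairing of a gate's ports if it contains one port from each pair. In both models, the weight of an occupied set is the total weight of the pairings it fits. For Eulerian orientations at degree $2k$, give each pairing weight $1/k!$. For the six-vertex model, give the three pairings the nonnegative weights $(x_1+x_2+x_3)/2-x_i$.

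The Eulerian gate is Lorentzian, since $\Gamma=\mathbf{11}^{\top}-I$ and the $k$-subsets are connected by exchanges. On four ports, a pairing contributes a nonnegative multiple of $\mathbf{11}^{\top}-\chi\chi^{\top}$ to $\Gamma$, where $\chi$ is $+1$ on one pair and $-1$ on the other. Any such sum has at most one positive eigenvalue. The sets fitting one pairing are connected by exchanges, and any two pairings have a common fitting set. So the six-vertex gate is Lorentzian too.

Choosing a pairing at every gate splits the links into loops. A loop of $\ell$ links contributes the factor $(1+\mu)^\ell+(1-\mu)^\ell$, whose logarithmic derivative in $\mu$ is at most $\ell$. Therefore $\mathbb E[2H]\le\mu m$.

As the move, run $-\mathcal L$ for unit time, and let the cost be the number of events. Each $P^\zeta$ is the exponential of a self-adjoint matrix. The gap is at least $1-e^{-1}$. The stationary mean cost is at most $m+\mathbb E[2H]/\lambda\le2m/\mu$. Arrays of occupied and vacant ports, and of sources and normal links, implement each event in constant time.

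At $\mu=1$ the gates are independent, so sampling and counting are immediate. Let $j=\lceil\log_2(100m/\varepsilon)\rceil$ and $M=\lceil10^4jm/\varepsilon^2\rceil$. Halve $\mu$ a total of $j$ times, using $\lceil\mu M\rceil$ steps between $\mu$ and $\mu/2$. Lemma 2.3 gives $V\le10^{-4}\varepsilon^2$, and $\bar c=O(jmM)$. At the end, $\mathbb P(H>0)\le\varepsilon/100$. Apply Theorem 2.2 with error $\varepsilon/2$, abort a run at a large constant times $jmM$ events, and take a median. ∎

### A.3 Missing proofs: the circuit

**Proof of Lemma 2.8.** The operators $I$, $\mathsf S$ and $\mathsf P$ have entry $1$ exactly on the sets fitting the three respective pairings of four ports. The argument just given for six-vertex gates therefore applies. One-qubit gates have $k_g=1$ and are trivially Lorentzian. This proves part 1.

Every factor of the circuit has the form $I+\mathsf B$, with $\|\mathsf B\|\le\theta/\kappa$ for a gate and $\|\mathsf B\|=h/\kappa$ for a link. The sum of all the $\mathsf B$ is the Hermitian operator
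$$\mathsf A=\theta\beta(E_0-\mathsf H)+h\tau\sum_i\mathsf X_i.$$
Within one period, their norms sum to at most $\xi=2W/R\le1/500$.

Both the product over a period and $e^{\mathsf A/R}$ are within $e^\xi-1-\xi$ of $I+\mathsf A/R$. The product therefore equals $e^{\mathsf A/R}\mathsf M$, with $\|\mathsf M-I\|\le2\xi^2$. Hölder's inequality for Schatten norms gives, for any matrices $\mathsf M_i$,
$$\Big|\operatorname{Tr}\prod_{i=1}^Re^{\mathsf A/R}\mathsf M_i\Big|\le\operatorname{Tr}e^{\mathsf A}\prod_i\|\mathsf M_i\|.\tag{6}$$
Expand each $\mathsf M$ as $I+(\mathsf M-I)$ and apply (6). This gives
$$|Z_{\theta,h}/\operatorname{Tr}e^{\mathsf A}-1|\le(1+2\xi^2)^R-1\le e^{8W^2/R}-1\le\varepsilon/100,$$
and part 2 is the case $\theta=1$, $h=0$.

For part 3, the weight of the event is the trace with $I+\mathsf B$ replaced by $\mathsf B$ at the $j+j'\ge1$ given places. An affected period equals $e^{\mathsf A/R}\mathsf M_i$, where $\|\mathsf M_i\|$ is at most $e^{2\xi}$ times the product of the norms $\|\mathsf B\|$ at its given places. By (6), the probability is at most
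$$\tfrac{1.01}{0.99}\,e^{2\xi(j+j')}(\theta/\kappa)^j(h/\kappa)^{j'},$$
which implies the claim. ∎

### A.4 Analysis of JumpWorm

**Proof of Lemma 2.9.** We sample the first descent in (3) backwards.

*Ascents.* The *children* of a terminal are the oriented segments starting at it. The children of a segment are the oriented segments starting at its interior nodes. A child $\sigma'$ of a segment $\sigma$ is of one of two types:

- it starts at a hub and adds one mark, so $c_{\sigma'}/c_\sigma\le1/(32\kappa)$;
- it is a closing edge, so $c_{\sigma'}/c_\sigma=\lambda\le\kappa^{-2}$.

An *ascent* from $s$ is a sequence $\alpha=(\sigma_1,\dots,\sigma_k)$ in which $\sigma_1$ is a child of $s$ and $\sigma_{i+1}$ is a child of $\sigma_i$. Only $\sigma_k$ can be a closing edge. Let $j_i$ be the distance from $\sigma_i^-$ to $\sigma_{i+1}^-$ along $\sigma_i$. Expanding $q(\sigma^-,s)$ in (3) gives
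$$C(s,s')=\sum_\alpha\gamma(\alpha)\,q(\sigma_k^+,s'),\qquad\gamma(\alpha)=\frac{c_{\sigma_k}}{\ell_{\sigma_k}}\prod_{i<k}\Big(1-\frac{j_i}{\ell_{\sigma_i}}\Big).$$
It thus suffices to select each ascent with probability $\gamma(\alpha)/D(s)$, and then descend from $\sigma_k^+$. With the remaining probability, the walk stays at $s$.

Let $U=U(s)$ be one plus the largest number of obstacles in a cell. Put $c_s=4W\kappa\,\pi(\omega)$ if $s$ is the configuration $\omega$, and $c_s=8\pi(\omega)/\lambda$ if $s$ is a head $(\omega,e)$. We use two samplers for the children of a *parent* $P$, which may be a terminal or a segment. Choices that describe no child are rejections.

*The uniform sampler.* From a configuration, choose one of the $W\kappa$ links. From a terminal head, choose one of its two ports. From a segment, choose one of the $\kappa$ gates in its cell, one of two mark types, and one of four ports. In each case, every non-closing child $\sigma'$ is produced with probability at least
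$$4c_{\sigma'}/c_P.\tag{7}$$

*The anchored sampler.* This sampler selects the last segment $\sigma_k$, and it favors short segments.

A non-closing child ends at a mark, a sink or a checkpoint. Along an ascent, $\sigma_1$ creates at most one sink, and each later segment creates one mark and no sink. So when $\sigma_k$ is selected, each cell has at most $U+k$ candidate ends.

To draw a *length*, choose $i\in\{0,\dots,L-1\}$ uniformly and then an integer $\ell\in[2^i,2^{i+1})$ uniformly. Each $\ell\le2\kappa$ has probability at least $1/(L\ell)$. All other choices below are uniform.

- If $P$ is a segment, toss a fair coin. On heads, choose a link of its cell and take the closing edge there. On tails, choose its own wire or a neighboring wire of $G$, a candidate end in that wire's cell over the same layers, a direction, a length, and a mark type. These determine the child's first port, and hence the child.
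- If $P$ is a configuration, choose a cell and toss a fair coin. On heads, choose a source in the cell, excluding its upper checkpoint, and take its closing edge. On tails, choose a candidate end, a direction and a length.

A non-closing child of a segment has probability at least $1/(16dL(U+k)\ell_{\sigma'})$, and a closing child has probability at least $1/(4\kappa)$. A child of a configuration has conductance $\pi(\omega)$ and probability at least $1/(4WL(U+1)\ell_{\sigma'})$. In all three cases, the probability is at least
$$\frac{\kappa\,c_{\sigma'}}{16dL(U+k)\,c_P\,\ell_{\sigma'}}.\tag{8}$$

*One step.* Propose an ascent by choosing $k\ge1$ with probability $2^{-k}$, using the uniform sampler $k-1$ times, and then using the anchored sampler. If $s$ is a head and $k=1$, reject.

Each ascent arises from at most one sequence of choices, so its proposal probability $\mathsf p(\alpha)$ is known. The bounds (7) and (8) telescope to
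$$\mathsf p(\alpha)\ge\frac{2^{k-2}\kappa}{16dL(U+k)c_s}\cdot\frac{c_{\sigma_k}}{\ell_{\sigma_k}}\ge\frac{\gamma(\alpha)}{D_2(s)},\qquad D_2(s)=\frac{64dLUc_s}\kappa.$$

This covers every ascent except the three with $k=1$ from a head. Let $D_1(s)$ be their total $\gamma$-weight, with $D_1=0$ at configurations, and put $D=D_1+D_2$. With probability $D_1/D$, choose one of these three in proportion to $\gamma$. Otherwise use the proposal, and accept with probability $\gamma(\alpha)/(D_2(s)\mathsf p(\alpha))$.

Every ascent is now selected with probability exactly $\gamma(\alpha)/D(s)$. Only ratios of conductances are needed. Also $D(\omega)/\pi(\omega)=256dLWU$, which gives part 2.

*Total conductance.* A cell has at most $3\kappa$ gates and links. Lemma 2.8(3) therefore gives, for any fixed link $e$,
$$\mathbb P(U>k)\le W6^k/k!,\qquad\mathbb P(e\text{ is a source},\ U>k+1)\le2\mu\min(1,W6^k/k!).$$
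Hence $\mathbb EU=O(L)$ and $\mathbb E[U;\,e\text{ is a source}]=O(\mu L)$. Summing over configurations and over the $W$ checkpoints,
$$\sum_sD_2(s)=O(dWL^2)+O\!\Big(\frac{dWL^2\mu}{\lambda\kappa}\Big)=O(dWL^2/h).$$

A non-closing segment from a terminal head has length $\ell<2\kappa$ only if one specified gate or link, other than the head's link, is an obstacle. By Lemma 2.8(3) again,
$$\sum_sD_1(s)\le2\mu W+\frac{2W}\lambda\cdot2\mu\Big(\frac1{2\kappa}+\sum_{\ell<2\kappa}\frac2{\kappa\ell}\Big)=O(WL/h).$$
This proves part 1.

*Running time.* For each cell, store its obstacles and checkpoints, with the adjacent spins, in a balanced search tree. Spins are constant between consecutive entries. A heap of the cells' obstacle counts maintains $U$. The gate at any position is read from a table for one period.

Finding a segment, moving along it, changing a mark, and selecting a candidate end each take $O(L)$ time. Rejected proposals are undone. A proposal uses at most $k$ segments, and $\mathbb Ek=2$. Every jump of a descent except the last erases a mark, and can be charged to the ascent that created that mark. This proves part 3. ∎

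**Proof of Lemma 2.10.** The walk is reversible with respect to $D$. From every terminal head it can reach a configuration through the closing edge.

For the walk started at $\omega$, let $T$ be the first positive step at which it is in $\Omega$. Put
$$\Pi^\zeta(\omega,\omega')=\mathbb E_\omega[e^{-\zeta T};\text{ the state at step }T\text{ is }\omega'].$$
Reversing paths shows that $D(\omega)\Pi^\zeta(\omega,\omega')$ is symmetric. For JumpWorm we have $P^\zeta=\exp(-\mathcal G^\zeta)$, where
$$\mathcal G^\zeta=\operatorname{diag}(D/\pi)\,(I-\Pi^\zeta).$$
This operator is self-adjoint on $L^2(\pi)$, so JumpWorm is a move. By Kac's formula, its stationary mean cost is $\sum_\omega D(\omega)\mathbb E_\omega T=\sum_sD(s)$.

Given $f$ on $\Omega$, let $F$ be its extension to the terminals that is harmonic for the walk at the heads. Summation by parts gives
$$\langle f,\mathcal G^0f\rangle_\pi=\tfrac12\sum_{s,s'}C(s,s')\big(F(s)-F(s')\big)^2.$$

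Extend $F$ to the worm network by $\tilde F(y)=\sum_sq(y,s)F(s)$. By the definition of the descent, $\tilde F$ is affine along every segment. Summing over oriented segments, and using Jensen's inequality and (3),
$$\mathcal D(\tilde F)=\tfrac12\sum_\sigma\frac{c_\sigma}{\ell_\sigma}\big(\tilde F(\sigma^-)-\tilde F(\sigma^+)\big)^2\le\langle f,\mathcal G^0f\rangle_\pi.$$
By Corollary 2.6, $\mathcal G^0$ has gap at least $1-\lambda\ge\frac34$. So $P^0$ has gap at least $1-e^{-3/4}>\frac12$. ∎

### A.5 Analysis of HeisenbergGibbs

**Proof of Theorem 2.11.**

*Initialization.* At $\theta=0$, $h=1$, the wires are independent, and
$$Z_{0,1}=\big[(1+\kappa^{-1})^{\tau\kappa}+(1-\kappa^{-1})^{\tau\kappa}\big]^n.$$
To sample a wire, select each link independently with probability $1/(\kappa+1)$, using geometric skips. Repeat until the number selected is even, which has probability at least $\frac12$. Choose an initial spin uniformly, and flip it at the selected links. The total expected time is $O(WL)$. Coloring the edges and building the table for one period take $O(nd^2)=O(dW^2)$ time.

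*Endpoints.* By Lemma 2.8(3), the expected number of marks is at most $2\theta W$, and $\mathbb E[2H]\le2hW$. The ratios
$$Z_{0,1}/Z_{2^{-j},1}\qquad\text{and}\qquad Z_{1,0}/Z_{1,2^{-j}}$$
are the probabilities of having no marks and no sources, respectively. Both therefore lie in $[1-\varepsilon/500,1]$. For the same reason, the initial sample is within total variation distance $\varepsilon/500$ of $\pi_0$.

*Trace variance.* Apply Lemmas 2.3 and 2.10, with $K$ equal to the number of marks in the first phase and to $2H$ in the second. Each doubling or halving contributes at most $2W/M$ to $V$. Hence
$$V\le4jW/M\le10^{-4}\varepsilon^2.$$

*Cost.* Each doubling of $\theta$ has total stationary mean cost $O(dWL^2M)$. Each halving of $h$ has total stationary mean cost $O(\lceil hM\rceil dWL^2/h)$. This is also $O(dWL^2M)$, because $1/h\le2^j\le M$. Thus
$$\bar c\le c^*=O(jdWL^2M)=O(dW^2L^4/\varepsilon^2)$$
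for an explicit bound $c^*$.

*Conclusion.* By Theorem 2.2, a run started from $\pi_0$ has $|\hat Q/Q-1|\le\varepsilon/2$ and takes fewer than $10^3c^*$ steps, except with probability at most $0.03$. The initialization adds at most $0.001$ to this probability.

By Lemma 2.9(3), the initialization and the first $10^3c^*$ steps take expected time $O(c^*L)$. Abort a run, returning zero, after 100 times this bound. This adds at most $0.01$ to the failure probability.

On success, the two endpoint estimates and Lemma 2.8(2) show that the output has relative error at most $\varepsilon$. Each run succeeds with probability above $\frac34$, so the median of $O(\log(1/\delta))$ runs succeeds with probability at least $1-\delta$. ∎
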